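\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\def\F{{\mathcal F}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\E{\mathbb{E}}
\def\NS{\operatorname{NS}}
\def\Var{\operatorname{Var}}
\def\Ent{\operatorname{Ent}}
\def\sign{\operatorname{sign}}
\def\tmix{\tau_{\mathrm{mix}}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dtv}[1]{\Vert #1 \Vert_{\mathrm{TV}}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Optimal Mixing Does Not Suffice for MCMC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the uniform distribution, noise-stable functions are easy to learn because
they lie close to a space of polynomial dimension. Kanade and Mossel proposed to
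carry this theory over to Markov random fields with rapidly mixing Gibbs
samplers, using the top eigenvectors of the sampler in place of low-degree
parities. Their polynomial-time guarantee assumes that there are polynomially
many such eigenvectors.

We show that this can fail almost as badly as possible, even when mixing is
optimal. For every $\epsilon>0$ we construct Ising models on $n$ spins, with
bounded degree, treewidth two and interactions of size $O(\log n)$, whose Gibbs
sampler has spectral gap $\Omega(1/n)$ and mixing time $O(n\log n)$, but has
$2^{n^{1-\epsilon}}$ eigenvalues above $1-\epsilon/n$. Hard constraints may
replace the large interactions. Under these models, every algorithm that learns
functions of total influence at most $\epsilon$ needs $\Omega(2^{n^{1-\epsilon}})$
labels, even with membership queries and unlimited computation.

We also determine how strong the interactions must be. Among optimally mixing
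Ising models of bounded degree and treewidth two, with interactions of size $w$
between $\ln\ln n$ and $\ln n$, the worst-case sample complexity is
$\exp(\exp(\Theta(w)))$.
\end{abstract}

\section{Introduction}

Fourier methods for learning were developed for the uniform distribution, and it
is natural to ask which of its properties they really use. One candidate is that
single-site updates mix quickly. In this paper we construct a sparse graphical
model whose mixing time and spectral gap match those of the Boolean cube up to
constant factors, and under which very stable functions cannot be learned by any
method.

\subsection{Learning with Eigenvectors}

The low-degree algorithm of \citet{LMN} performs regression on parities of small
size. These are the eigenvectors with the largest eigenvalues of the random walk
on the cube. \citet{KM} extended the algorithm to Markov random fields (MRFs) by
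using the top eigenvectors of the Gibbs sampler. They assume that the top of the
spectrum is \emph{discrete}, meaning that it splits into separated blocks of size
at most $N$, and that the learner has a \emph{useful basis} of functions
correlated with those blocks. The cost of their algorithm grows with $N$, and
they obtain polynomial time by assuming that $N$ is polynomial in the number $n$
of variables.

On the cube, only $n^{O(K)}$ eigenvalues exceed $1-K/n$. \citet{CGMV} recently
proved the same for a wide class of high-temperature models, assuming a spectral
gap under every pinning of the variables. The starting point of \citet{KM},
however, is the mixing of the given chain alone. Slowing down $m$ independent
spins by a factor of $m$ creates $2^m$ large eigenvalues, but it also slows the
mixing. To exclude this, call a Gibbs sampler \emph{optimally mixing} if its
spectral gap is $\Omega(1/n)$ and its mixing time is $O(n\log n)$. \medskip

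\noindent{\bf Question 1:} {\em Does an optimally mixing MRF of bounded degree
have only polynomially many eigenvalues above $1-O(1/n)$?}

\subsection{Noise-Stable Functions}

The main functions to which this approach applies are the noise-stable ones,
whose value is unlikely to change during a short run of the sampler
\citep{KOS,KM}. They are defined without reference to eigenvectors. So even where
one particular algorithm fails, we may ask whether another succeeds. \medskip

\noindent{\bf Question 2:} {\em Can noise-stable functions be learned from
polynomially many examples under every optimally mixing MRF of bounded degree, if
running time is ignored?}

\subsection{Our Contributions}

The answer to both questions is no, by a nearly exponential margin. \medskip

\noindent{\bf Many Stable Eigenvectors}: Theorem~\ref{thm:main} gives an
optimally mixing Ising model, of bounded degree and treewidth two, with
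$2^{n^{1-\epsilon}}$ eigenvalues above $1-\epsilon/n$. There are only $2^n$
eigenvalues in all. The spectrum is discrete in the sense of \citet{KM}, and the
only bad parameter is the block size $N$. The interactions have size $O(\log n)$.
A second version has hard constraints, as graph colorings do, and potentials that
do not depend on $n$.

The model lives on a tree in which a node in state $1$ locks its children. The
locks starting at the root percolate and freeze $n^{1-\epsilon}$ random bits at
the leaves. None of these bits can change until the root moves, so \emph{every}
function of them is stable. On the other hand, a typical node is close to an
unlocked ancestor, and a release at the root travels down the tree at constant
speed. The whole configuration is therefore forgotten in $O(\log n)$ sweeps.
\medskip

\noindent{\bf A Lower Bound for All Learners}: It follows that learning functions
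of total influence at most $\epsilon$ requires $\Omega(2^{n^{1-\epsilon}})$ labels
(Corollary~\ref{cor:learn}). The bound is unconditional. It holds for i.i.d.\
examples, for labeled trajectories of the sampler and for membership queries,
even if the learner knows the model. \medskip

\noindent{\bf The Strength of the Interactions}: In Section~\ref{sec:width} we
prove an upper bound on graphs of bounded treewidth. Together with the
construction, it shows that the worst-case sample complexity is doubly
exponential in the interaction strength $w$, for $\ln\ln n\le w\le\ln n$. In
particular, on such graphs interactions of size $O(\log\log n)$ already defeat
polynomial sample complexity, and size $\Omega(\log n)$ is necessary for a lower
bound of $2^{n^{\Omega(1)}}$.

\subsection{Related Work}

The closest work is that of \citet{CGMV}. Under a pinned Poincar\'e inequality
and mild additional high-temperature conditions, they show that every eigenvalue
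of the Glauber Laplacian is within a constant factor of the corresponding
eigenvalue for the cube. Our example shows that optimal mixing alone gives no
such comparison. Other positive results include the influence inequalities of
\citet{KLMM}, which assume a log-Sobolev inequality and bounded marginals, and
the learning algorithm of \citet{FYYZ} for locally sampleable models. We know of
no earlier optimally mixing MRF of bounded degree for which the count in
Question~1 was shown to be superpolynomial.

The locking rule comes from the East model of \citet{JE}, whose spectral gap is
positive on the line \citep{AD} and on rooted trees \citep{CMRT}. \citet{CFM}
showed that the East-like process on a box of side $\ell$ in $\mathbb{Z}^d$ can
have mixing time of order $\ell$ and inverse log-Sobolev constant of order
$\ell^d$. We exploit a similar mismatch between diameter and volume, which on a
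tree is exponential. The East model is not the Gibbs sampler of its stationary
distribution. Simulating it by a Gibbs sampler lets children affect their
parents, so we give a separate mixing proof. It uses a coupling with weights that
decay with depth, an idea used for trees by \citet{BKMP}. Our upper bound adapts
the argument of \citet[Theorem~5.7]{MSW} from trees to recursive separators;
see also \citet{Chen}.

\section{Preliminaries}

Let $\pi$ be an MRF on $n$ binary variables, with support $X$. One step of its
\emph{Gibbs sampler} picks a uniform coordinate and, with probability $1/2$,
resamples it given the others. We write $P$ for the transition matrix. The mixing
time $\tmix$ is the least $t$ with $\max_x\dtv{P^t(x,\cdot)-\pi}\le1/4$. Inner
products and norms of functions are taken with respect to $\pi$.

It is convenient to work with $L=2n(P-I)$, under which each coordinate is updated
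at rate one. Let $0=\mu_1\le\mu_2\le\cdots\le n$ be the eigenvalues of $-L$, with
orthonormal eigenvectors $\nu_\ell$. The eigenvalues of $P$ are
$\lambda_\ell=1-\mu_\ell/(2n)$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
\begin{equation}\label{eq:convert}
\mu_\ell\ge n\ln(1/\lambda_\ell).
\end{equation}
Let $N(K)$ be the number of $\ell$ with $\mu_\ell\le K$. The Dirichlet form is
\[
\cE(f)=-\ip{f}{Lf}=\frac12\sum_{x,y}\pi(x)L(x,y)(f(x)-f(y))^2
=\sum_{i=1}^n\E[\Var_i f],
\]
where $\Var_i$ is the variance given all coordinates other than $i$. For
$f:X\to\{-1,1\}$ we call $\cE(f)$ the \emph{total influence} of $f$, and we write
$\F_K$ for the class of such $f$ with $\cE(f)\le K$. On the uniform cube, a single
coordinate has total influence one. The noise sensitivity $\NS_t(f)$ of
\citet{KM} is the probability that $f$ differs at the two ends of a stationary
walk of $t$ steps. It satisfies $\NS_t(f)\le t\,\NS_1(f)=\cE(f)\,t/(4n)$.

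We need only the one-block case of their notion of discrete spectrum.

\begin{definition}[Discrete Spectrum]
$P$ has an $(N,1,\gamma,c)$-discrete spectrum, with block $\{1,\dots,N\}$, if
$\gamma<1$, $\lambda_{N+1}\le\gamma\lambda_N$ and $\lambda_N\ge\gamma^c$.
\end{definition}

\subsection{Ising Model}

An Ising model is a distribution
$\pi(\sigma)\propto\exp(\sum_{i<j}\beta_{ij}\sigma_i\sigma_j+\sum_iB_i\sigma_i)$
on $\{-1,1\}^n$. We allow the external field to depend on the site. The degree
and treewidth of the model are those of the graph of nonzero $\beta_{ij}$. Its
\emph{width} is $w=\max_i(|B_i|+\sum_j|\beta_{ij}|)$. Any distribution on
$\{0,1\}^n$ whose logarithm is a quadratic polynomial is an Ising model after a
change of variables.

\section{Learning Models}

Throughout, the learner knows $\pi$ and has unlimited computation. In particular
it can simulate the one-step oracle of \citet{KM}. The error of a hypothesis is
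the probability under $\pi$ that it differs from the target. \medskip

\noindent{\bf Learning from i.i.d.\ examples}: The \emph{sample complexity} of a
class $\F$ is the least number of independent examples $(x,f(x))$, $x\sim\pi$,
from which some learner achieves expected error at most $1/4$ for every $f\in\F$.
Our upper bound holds in this model. \medskip

\noindent{\bf Learning with queries}: The learner may ask for the value of $f$ at
adaptively chosen points. It can thus generate i.i.d.\ examples, or a labeled
trajectory of the Gibbs sampler, at the cost of one query per label. Our lower
bound holds in this model.

\section{A Fast Chain with Many Stable Eigenvectors}
\label{sec:main}

In this section we state the main theorem, derive the lower bound for learning,
and describe the model.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1/4)$ there is a constant $C\ge1$ such that, for
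infinitely many $n$, there are an integer $m\ge n^{1-\epsilon}$ and an Ising model
on $n$ spins with degree at most $C$, treewidth two and width at most $C\ln n$,
for which the following hold.
\begin{enumerate}
\item[(i)] $\tmix\le Cn\ln n$ and $\mu_2\ge1/C$.
\item[(ii)] $P$ has an $(N,1,\gamma,1)$-discrete spectrum with
$\gamma\le1-1/(Cn)$, $\mu_N\le\epsilon$ and $N\ge2^m$.
\item[(iii)] There is a map $Z:X\to\{0,1\}^m\cup\{\bot\}$ such that
$\pi(Z=\bot)\le\epsilon$ and $Z$ is uniform on $\{0,1\}^m$ given $Z\ne\bot$. Every
$f:X\to\{-1,1\}$ that is a function of $Z$ satisfies
\[
\cE(f)\le\epsilon\qquad\text{and}\qquad
\sum_{\ell>N}\ip{f}{\nu_\ell}^2\le\epsilon^2/4.
\]
\end{enumerate}
Properties (i)--(iii) also hold for an MRF with hard constraints on the same
graph, whose clique potentials come from a finite list depending only on
$\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

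\begin{corollary}\label{cor:learn}
Under either model of Theorem~\ref{thm:main}, every learner that makes at most
$\epsilon2^m$ queries has expected error at least $1/2-\epsilon$ on some
$f\in\F_\epsilon$.
\end{corollary}

\begin{proof}
Let $f$ be a uniformly random $\{-1,1\}$-valued function of $Z$, so that
$f\in\F_\epsilon$. A query reveals the label of one value of $Z$, and the labels
of all unqueried values remain uniform. The unqueried values in $\{0,1\}^m$ have
total probability at least $(1-\epsilon)^2$. Averaged over $f$, the expected
error is therefore at least $(1-\epsilon)^2/2\ge1/2-\epsilon$.
\end{proof}

\subsection{A Tree of Locks}

Fix a multiple $q$ of $400$ with $q\ge1600^{1/\epsilon}$. Next fix $\delta>0$
sufficiently small in terms of $q$ and $\epsilon$, and put $\eta=\delta^{3/2}$.
Finally let $h$ be any integer that is sufficiently large in terms of these
constants.

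Let $T$ be the complete $q$-ary tree of height $h$ with root $o$. We write $|v|$
for the depth of a node $v$ and $\bar v$ for its parent. Each node carries two
spins $a_v,b_v\in\{0,1\}$, so $n=2|T|$. With the convention $b_{\bar o}=0$, define
the \emph{penalty}
\[
V=\sum_{v\in T}V_v,\qquad V_v=(a_v-b_v)^2+(1-b_{\bar v})(a_v-b_v).
\]
Thus $V_v=0$ if $a_v=b_v$, while $V_v=b_{\bar v}$ if $(a_v,b_v)=(0,1)$ and
$V_v=2-b_{\bar v}$ if $(a_v,b_v)=(1,0)$. Let $p$ be the product distribution with
$p(b_v=1)=r_v$ and $p(a_v=0)=s_v$, where
\[
(r_v,s_v)=\begin{cases}
(\delta/100,\ \eta)&\text{if $v$ is the root,}\\
(\delta,\ \delta)&\text{if $v$ is a leaf,}\\
(\delta/100,\ \delta)&\text{otherwise.}
\end{cases}
\]
The Ising model of Theorem~\ref{thm:main} is
\[
\pi(x)\propto p(x)\,n^{-3V(x)}.
\]
Its graph consists of the edge $a_ob_o$ and the triangles
$\{a_v,b_v,b_{\bar v}\}$, glued at single vertices along the tree. It has
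treewidth two, degree at most $2q+2$ and width $O(q\ln n+\ln(1/\delta))$.

Call $x$ \emph{legal} if $V(x)=0$. The model with hard constraints is
$\pi_\infty$, the distribution $p$ conditioned on legality. In a legal
configuration each node is in one of three \emph{states},
\[
0=(0,0),\qquad *=(0,1),\qquad 1=(1,1),
\]
and we write $x_v$ for the state of $v$. A node is \emph{locked} if it has a
parent whose state is not $0$. An assignment of states is legal exactly when no
locked node is in state $*$. Hence the single-spin moves between legal
configurations, and their rates under $L$, are as follows.
\begin{center}
\begin{tabular}{ccl}
move at $v$&rate&allowed when\\ \hline
$1\to*$&$s_v$&$v$ is unlocked\\
$0\to*$&$r_v$&$v$ is unlocked and no child of $v$ is in state $*$\\
$*\to1$&$1-s_v$&always\\
$*\to0$&$1-r_v$&always
\end{tabular}
\end{center}
A node can pass between $0$ and $1$ only through the short-lived state $*$, and a
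locked node cannot move.

\subsection{Frozen Cells}

\begin{definition}[Cells]
Let $x$ be legal with $x_o=1$. A node is \emph{frozen} if all its proper
ancestors are in state $1$; in particular the root is frozen. Two such
configurations are equivalent if they have the same frozen nodes and agree on
them. The equivalence classes $\Omega_1,\dots,\Omega_R$ are the \emph{frozen
cells}. The legal configurations with $x_o\ne1$ form one further cell,
$\Omega_0$.
\end{definition}

All frozen nodes other than the root are locked, and a move at a node that is not
frozen does not alter the frozen set. So the only legal moves that change the
cell are $1\to*$ and $*\to1$ at the root.

Put $d=q/400$ and $m=d^h$. As $n\le4q^h$, we have
$n^{1-\epsilon}\le(4q^{1-\epsilon})^h\le m$. If $x$ lies in a frozen cell and has
at least $m$ frozen leaves, let $Z(x)\in\{0,1\}^m$ list the states of the first
$m$ of them, from left to right. Otherwise let $Z(x)=\bot$. Then $Z$ is constant
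on each cell.

The main step of the proof is to show that the chain mixes quickly despite these
cells. We couple two copies and charge each disagreement a price that grows
exponentially with the length of the chain of locks above it. Such a chain can
change only at its top, where it tends to shrink. A disagreement may spread to
many children, so we also discount the price exponentially with depth. The
discount makes spreading to a parent expensive. That, however, requires an
attempted move of the parent while a child is in state $*$, and the rapid decay
of this state pays for it.

\subsection{Discussion}

By (ii) and (iii), the functions of $Z$ satisfy the spectral and approximation
hypotheses of Theorem~2 of \citet{KM}, with a single block, $c=1$ and
$\gamma=1-\Omega(1/n)$. Corollary~\ref{cor:learn} shows that their assumption on
the size of $N$ cannot be dropped in return for optimal mixing, whatever basis or
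algorithm is used.

There is no conflict with \citet{CGMV}. If the two spins of the root are pinned
to $1$, a frozen cell can be left only through an illegal configuration. Thus
pinning two spins destroys the spectral gap.

\section{The Strength of the Interactions}
\label{sec:width}

We now show that, on graphs of bounded treewidth, the number of stable
eigenvectors is at most doubly exponential in the width.

\begin{theorem}\label{thm:upper}
For every Ising model on $n\ge2$ spins with width $w$ and treewidth $k$, and every
$K>0$,
\[
\ln N(K)\le2+\frac{K}{\mu_2}\,e^{O((k+1)(w+1))}\ln^2n.
\]
Moreover, the sample complexity of $\F_K$ is $O(N(8K))$.
\end{theorem}

\begin{proof}
Write $\Ent(g)=\E[g\ln g]-\E[g]\ln\E[g]$. We first prove the log-Sobolev
inequality
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le\rho\,\cE(f)\ \text{ for all $f$},\qquad
\rho=\mu_2^{-1}e^{O((k+1)(w+1))}\ln n.
\end{equation}

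For a set $A$ of sites, let $\partial A$ be the set of sites outside $A$ with a
neighbor in $A$. Call $A$ \emph{good} if $|\partial A|\le4(k+1)$. Fix a good set
$A$ and a configuration outside it. Let $\pi_A$ be the conditional distribution
on $A$, and let $\E_A,\Var_A,\Ent_A,\cE_A$ refer to it.

Changing one boundary spin changes $\pi_A$ pointwise by a factor of at most
$e^{4w}$. So $\pi_A$ is within a factor $M=e^{16(k+1)w}$ of the marginal of $\pi$
on $A$. Also, $\Var_if$ is the squared change of $f$ under a flip of spin $i$,
times a number in $[e^{-2w}/4,1/4]$. For a function $f$ of the spins in $A$, it
follows that
\begin{equation}\label{eq:poincare}
\Var_A(f)\le M\Var_\pi(f)\le\frac{M}{\mu_2}\cE(f)
\le\frac{M^2e^{2w}}{\mu_2}\cE_A(f).
\end{equation}

In a graph of treewidth $k$, for every vertex set $U$ one can delete at most
$k+1$ vertices so that each remaining component contains at most $|U|/2$ vertices
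of $U$ \citep{RS}. Let $S_1$ and $S_2$ be such separators for $U=A$ and
$U=\partial A$, and put $S=(S_1\cup S_2)\cap A$. Every component $A'$ of
$A\setminus S$ satisfies $|A'|\le|A|/2$. It is also good, since
$|\partial A'|\le|S_1\cup S_2|+|\partial A|/2$.

Let $g=(\E_A[f^2\mid x_S])^{1/2}$. Given $x_S$ the components are independent, so
the chain rule and tensorization of entropy give
\begin{equation}\label{eq:chain}
\Ent_A(f^2)\le\Ent_A(g^2)+\sum_{A'}\E_A[\Ent_{A'}(f^2)].
\end{equation}
Each value of $x_S$ has probability at least $p_0=(1+e^{2w})^{-2(k+1)}$. Using
$\ln z\le z-1$,
\[
\Ent_A(g^2)\le\frac{\Var_A(g^2)}{\E_A[g^2]}
\le\frac{4\max g^2}{\E_A[g^2]}\Var_A(g)\le\frac4{p_0}\Var_A(f).
\]
Here $\Var_A(g)\le\Var_A(f)$ because $\E_Ag^2=\E_Af^2$ and $\E_Ag\ge\E_A|f|$. By
\eqref{eq:poincare}, the first term on the right of \eqref{eq:chain} is at most
$D\,\cE_A(f)$, where $D=4M^2e^{2w}/(p_0\mu_2)$. Induction on $|A|$ now gives
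$\Ent_A(f^2)\le D(1+\log_2|A|)\,\cE_A(f)$ for all nonempty good sets and all
boundary conditions. The set of all sites is good, which proves \eqref{eq:lsi}.

For a reversible chain, $\Ent(f^2)\le\rho\,\cE(f)$ implies
$\Vert e^{tL}f\Vert_2\le\Vert f\Vert_{1+e^{-4t/\rho}}$ for all $t\ge0$. This is
the dual form of Gross's theorem; see \citet[Theorem~3.5]{DSC}. Apply it with
$f=\one_x/\pi(x)$ and $t=\frac\rho4\ln((2w+1)n)$. Since
$\ln(1/\pi(x))\le(2w+1)n$, we obtain
$\sum_\ell e^{-2t\mu_\ell}\nu_\ell(x)^2\le e^2$. Averaging over $x\sim\pi$ gives
\begin{equation}\label{eq:count}
\ln N(K)\le2+\frac{\rho K}{2}\ln((2w+1)n),
\end{equation}
and the first claim follows.

Finally, let $f\in\F_K$ and let $g$ be its projection onto the span of the
$\nu_\ell$ with $\mu_\ell\le8K$. Then
$\pi(\sign g\ne f)\le\Vert f-g\Vert_2^2\le1/8$. The signs of functions in this
span form a class of VC dimension at most $N(8K)$. Empirical risk minimization
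over a class of VC dimension $D'$, with $s$ examples, has expected excess error
$O(\sqrt{D'/s})$ \citep{AB}. So $O(N(8K))$ examples suffice.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $C_0$ be a sufficiently large constant, let $n$ be large, and let
$\ln\ln n\le w\le\ln n$. Consider the Ising models on $n$ spins with width at most
$w$, treewidth at most two, degree at most $C_0$, $\mu_2\ge1/C_0$ and
$\tmix\le C_0n\ln n$. The largest sample complexity of $\F_1$ over these models is
$\exp(\exp(\Theta(w)))$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\ln^2n\le e^{2w}$. For
the lower bound, use the construction with $\epsilon=1/10$ and the largest height
for which its number $n_0$ of spins is at most $e^{w/C}$. Then
$n_0=e^{\Theta(w)}$, $n_0\le n$, and the width is at most $w$. Add $n-n_0$
isolated unbiased spins. This replaces $\mu_2$ by $\min(\mu_2,1)$. In
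$O(n\log n)$ steps, with high probability, every new spin is resampled and the
old model receives the $O(n_0\log n_0)$ steps it needs to mix. The proof of
Corollary~\ref{cor:learn} is unchanged and gives sample complexity at least
$2^{n_0^{0.9}}/10$.
\end{proof}

\begin{remark}
By \eqref{eq:count}, any log-Sobolev inequality for the Ising model of
Theorem~\ref{thm:main} has $\rho=\Omega(n^{1-\epsilon}/\log n)$, although the
chain mixes in $O(\log n)$ sweeps.
\end{remark}

\begin{remark}
Our results do not settle Questions~1 and~2 for models of constant width.
Theorem~\ref{thm:upper} shows that a lower bound beyond $n^{O(\log n)}$ in that
setting would need graphs of unbounded treewidth.
\end{remark}

\appendix

\section{Proofs from Section~\ref{sec:main}}
\label{app:main}

We write the proofs for $\pi$. For $\pi_\infty$, restrict every chain to the legal
configurations. The error terms due to illegal configurations then vanish, and
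nothing else changes.

\subsection{Auxiliary Chains}

Let $P_\infty$ be the following chain on $\{0,1\}^n$. It picks a uniform spin and
updates it with probability $1/2$. If the two values of the spin give different
penalties $V$, the update takes the one with the smaller penalty. Otherwise it
samples the spin from $p$. On legal configurations this is the Gibbs sampler of
$\pi_\infty$.

Let $P'$ and $P'_\infty$ be obtained from $P$ and $P_\infty$ by skipping every
update of $a_o$ at which $b_o=1$. This deletes the moves $1\to*$ and $*\to1$ at
the root, so $P'_\infty$ never leaves a cell. The chain $P'$ is reversible with
respect to $\pi$, and its Dirichlet form is at most $\cE$.

\begin{lemma}\label{lem:legal}
For all $x\in\{0,1\}^n$ and $t\ge0$,
\[
\dtv{P^t(x,\cdot)-P_\infty^t(x,\cdot)}\le tn^{-5/2},\qquad
P_\infty^t(x,\{V>0\})\le ne^{-t/(2n)}.
\]
The same holds for $P'$ and $P'_\infty$. Also $\pi(V>0)\le n^{-3/2}$.
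\end{lemma}

\begin{proof}
The penalty is an integer, and each value of each spin has $p$-probability at
least $\delta^2$. So if the two values of a spin give different penalties, the
worse one has conditional $\pi$-probability at most
\begin{equation}\label{eq:leak}
\delta^{-2}n^{-3}\le n^{-5/2}.
\end{equation}
If the penalties are equal, the two chains use the same rule. This gives the first
bound.

The spin $a_v$ appears only in $V_v$, and setting $a_v=b_v$ makes $V_v$ zero. By
\eqref{eq:leak}, $\pi(V_v>0)\le n^{-5/2}$, which gives the last bound. Under
$P_\infty$ the penalty never increases, and an update of $a_v$ decreases it by
$V_v$. So each step multiplies its expectation by at most $1-1/(2n)$. Since
$V\le n$, the second bound follows. The updates skipped by $P'_\infty$ have
$V_o=0$, so the same argument applies to that chain.
\end{proof}

\subsection{The Coupling}

\begin{lemma}\label{lem:couple}
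Let $x$ and $y$ be legal.
\begin{enumerate}
\item[(a)] $\dtv{P_\infty^t(x,\cdot)-P_\infty^t(y,\cdot)}
\le3n^{\ln(1/\delta)}e^{-\eta t/(20n)}$.
\item[(b)] If $x$ and $y$ lie in the same cell, then
$\dtv{(P'_\infty)^t(x,\cdot)-(P'_\infty)^t(y,\cdot)}
\le3n^{\ln(1/\delta)}e^{-\delta t/(40n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\eta/5$ in case (a) and $\theta=\delta/10$ in case (b). In both cases
$\delta^{3/2}/5\le\theta\le\delta/10$.

The two copies update the same spin at the same times. They receive the same
proposed value, drawn from $p$, and each accepts it if the result is legal. In
case (b) the deleted moves are also rejected, and the copies stay in a common
cell. For a function $\phi$ of the pair $(x,y)$, let $\cL\phi$ be $2n$ times its
expected change in one step.

Define the size of a disagreement, and the weight of the locks above a node, by
\[
g_v=\begin{cases}
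0&x_v=y_v,\\
4&\text{exactly one of $x_v,y_v$ is $*$},\\
5&\{x_v,y_v\}=\{0,1\},
\end{cases}
\qquad
W_v=\begin{cases}
1&\text{$v$ is unlocked in $y$},\\
4W_{\bar v}&y_{\bar v}=*,\\
5W_{\bar v}&y_{\bar v}=1.
\end{cases}
\]
Set
\[
\phi_v=g_vW_v,\qquad\psi_v=\phi_v\one[g_v=4],\qquad
\Phi=\sum_v(4\delta)^{|v|}\phi_v,
\]
with $g_{\bar o}=\phi_{\bar o}=0$. A step affects only one node, $g_v$ depends only
on $v$, and $W_v$ depends only on the proper ancestors of $v$. Therefore
$\cL\phi_v=W_v\cL g_v+g_v\cL W_v$.

\medskip\noindent{\bf Drift of the locks}: We claim that, whenever $g_v>0$,
\begin{equation}\label{eq:W}
\cL W_v\le\begin{cases}
0.03\,\delta&\text{if $v$ is unlocked in $y$},\\
-\theta W_v&\text{if $v$ is locked in $y$}.
\end{cases}
\end{equation}
If $v$ is unlocked, $W_v$ changes only when $\bar v$ moves from $0$ to $*$. This
happens at rate at most $\delta/100$. It requires $\bar v$ to be unlocked, so it
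takes $W_v$ from $1$ to $4$.

If $v$ is locked, let $u$ be its nearest unlocked ancestor in $y$. Then
$y_u\ne0$, and the nodes strictly between $u$ and $v$ are locked in state $1$.
Only a move at $u$ or $\bar u$ can change $W_v$. There are three cases.
\begin{itemize}
\item $y_u=*$. The parent of $u$, if there is one, is in state $0$ with a child in
state $*$, so it cannot move. The move of $u$ to $0$ has rate at least $1-\delta$
and multiplies $W_v$ by $1/4$. The move to $1$ has rate at most $1$ and multiplies
$W_v$ by $5/4$. So $\cL W_v\le-W_v/4$.
\item $y_u=1$ and $u\ne o$. The move of $u$ to $*$ has rate $\delta$ and
multiplies $W_v$ by $4/5$. The move of $\bar u$ to $*$ has rate at most
$\delta/100$. It requires $\bar u$ to be unlocked, so it multiplies $W_v$ by $4$.
Hence $\cL W_v\le(-0.2+0.03)\delta W_v$.
\item $y_u=1$ and $u=o$. In case (a), $\cL W_v=-\eta W_v/5$. In case (b), $v$ is
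frozen and so $g_v=0$, contrary to our assumption.
\end{itemize}
This proves \eqref{eq:W}.

\medskip\noindent{\bf Drift at one node}: Next we show that, for every $v$,
\begin{equation}\label{eq:phi}
\cL\phi_v\le-\theta\phi_v-\tfrac14\psi_v+5\delta\phi_{\bar v}
+\delta\sum_{u:\,\bar u=v}\psi_u.
\end{equation}

Suppose $g_v=0$. A disagreement arises only when a move into $*$ is allowed in
exactly one copy. This has rate at most $\delta$ and makes $g_v=4$, so
$\cL\phi_v\le4\delta W_v$. If $g_{\bar v}>0$, then
$4\delta W_v\le20\delta W_{\bar v}\le5\delta\phi_{\bar v}$. If $g_{\bar v}=0$, a
disagreement can arise only if $v$ is unlocked in both copies and some child $u$
is in state $*$ in exactly one copy. In that event $W_v=1$ and
$4\delta W_v\le\delta\psi_u$.

Suppose $g_v=4$. At rate at least $1-\delta$, the copy in state $*$ moves to the
state of the other copy. (At the root in case (b), that state is $0$, so this move
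has not been deleted.) At rate at most $1$ it moves to the opposite state, making
$g_v=5$. No other move increases $g_v$. So $\cL g_v\le-4(1-\delta)+1\le-2$. With
\eqref{eq:W}, this gives
$\cL\phi_v\le(-\frac12+0.03\delta)\phi_v\le-\theta\phi_v-\frac14\psi_v$.

Suppose $g_v=5$. Then $\cL g_v\le0$. If $v$ is unlocked in both copies, the move
$1\to*$ gives $\cL g_v\le-s_v$. There are four cases.
\begin{itemize}
\item $v$ is locked in $y$. Then $\cL\phi_v\le-\theta\phi_v$ by \eqref{eq:W}.
\item $v=o$. This occurs only in case (a), and $\cL\phi_o\le-\eta=-\theta\phi_o$.
\item $v\ne o$ is unlocked in both copies. Then
$\cL\phi_v\le-\delta+0.15\delta\le-5\theta=-\theta\phi_v$.
\item $v$ is unlocked in $y$ and locked in $x$. Then $\phi_v=5$ and
$\phi_{\bar v}\ge4$, so
$\cL\phi_v\le0.15\delta\le-\theta\phi_v+5\delta\phi_{\bar v}$.
\end{itemize}
This proves \eqref{eq:phi}.

\medskip\noindent{\bf Summing over the tree}: Multiply \eqref{eq:phi} by
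$(4\delta)^{|v|}$ and sum over $v$. For $u\ne o$, the coefficient of $\psi_u$ is
$-\frac14(4\delta)^{|u|}+\delta(4\delta)^{|u|-1}=0$, and for $u=o$ it is negative.
Each node has at most $q$ children, so for small $\delta$,
\[
\cL\Phi\le(-\theta+20q\delta^2)\Phi\le-\tfrac\theta2\Phi.
\]
Thus each step multiplies $\E\Phi$ by at most $1-\theta/(4n)$. We always have
$\Phi\le5\sum_{j\ge0}(20q\delta)^j\le10$. If the copies differ, then
$\Phi\ge4(4\delta)^h\ge4n^{-\ln(1/\delta)}$, because $h\le\ln n$. Markov's
inequality completes the proof.
\end{proof}

\subsection{The Distribution of $Z$}

\begin{lemma}\label{lem:Z}
We have $\pi(Z=\bot)\le\epsilon$, and $Z$ is uniform on $\{0,1\}^m$ given
$Z\ne\bot$.
\end{lemma}

\begin{proof}
Conditioned on legality, $\pi$ equals $\pi_\infty$, and we work under
$\pi_\infty$. The states $0,*,1$ of a node $v$ have $p$-weights $(1-r_v)s_v$,
$r_vs_v$ and $r_v(1-s_v)$. At a leaf, the weights of $0$ and $1$ are equal. The
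states of the internal nodes determine the frozen leaves, and given these states
the frozen leaves are independent uniform bits. This proves the second claim.

For $u\ne o$, let $Q_u^{\rm lock}$ and $Q_u^{\rm free}$ be the total weights of the
legal configurations of the subtree at $u$ when $u$ is locked and unlocked,
respectively. Replacing $*$ by $1$ at $u$ preserves legality. Hence
\[
Q_u^{\rm free}\le\Big(1+\frac{\delta}{1-\delta}\Big)Q_u^{\rm lock}
=\frac{Q_u^{\rm lock}}{1-\delta}.
\]
Given the states at all depths less than $j$, the subtrees rooted at depth $j$ are
independent. Under this conditioning, an internal node $v$ at depth $j$ satisfies
\[
\frac{\Pr[x_v\ne1]}{\Pr[x_v=1]}
\le\frac{(1-r_v)s_v}{r_v(1-s_v)}(1-\delta)^{-q}+\frac{s_v}{1-s_v}
\le\frac{199\,s_v}{\delta}.
\]
So $\Pr[x_o\ne1]\le199\sqrt\delta$, and every other internal node is in state $1$
with conditional probability at least $1/200$.

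Suppose $x_o=1$, and let $Y_j$ be the number of frozen nodes at depth $j$ that are
in state $1$. Then $Y_0=1$. For $1\le j\le h-1$, given the earlier levels, $Y_j$
dominates a binomial variable with parameters $qY_{j-1}$ and $1/200$, whose mean
is $2dY_{j-1}$. By Chebyshev's inequality, if $Y_{j-1}\ge d^{j-1}$ then $Y_j<d^j$
with probability at most $2d^{-j}$. So, except with probability $2/(d-1)$, the
number of frozen leaves is $qY_{h-1}\ge d^h=m$. Together with
Lemma~\ref{lem:legal},
\[
\pi(Z=\bot)\le n^{-3/2}+199\sqrt\delta+\frac2{d-1}\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
{\bf Mixing}: Let $t_1=2\lceil\delta^{-2}n\ln n\rceil$. Compare $P$ with
$P_\infty$ by Lemma~\ref{lem:legal}. Use the first $t_1/2$ steps to reach legal
configurations, and apply Lemma~\ref{lem:couple}(a) to the remaining steps. For
all $x,y$,
\[
\dtv{P^{t_1}(x,\cdot)-P^{t_1}(y,\cdot)}
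\le2t_1n^{-5/2}+2n^{1-\delta^{-2}/2}+3n^{\ln(1/\delta)-\delta^{-1/2}/20}
\le\frac1n.
\]
Thus $\tmix\le t_1$. The same bound shows that $P^{t_1}$ shrinks
$\max f-\min f$ by a factor of at least $n$, for every $f$. Taking $f=\nu_2$ gives
$\lambda_2^{t_1}\le1/n$, and then $\mu_2\ge\delta^2/3$ by \eqref{eq:convert}. This
proves (i).

\medskip\noindent{\bf Small eigenvalues of $-L$}: Let $U$ be the span of the
indicators of $\Omega_1,\dots,\Omega_R$. No single flip joins two different frozen
cells. A configuration in a frozen cell leaves it by the move $1\to*$ at the root,
at rate $\eta$, or by becoming illegal, at total rate at most $n^{-3/2}$ by
\eqref{eq:leak}. Every $f\in U$ vanishes at the resulting configuration. Hence
\begin{equation}\label{eq:U}
\cE(f)\le(\eta+n^{-3/2})\Vert f\Vert_2^2\le2\eta\Vert f\Vert_2^2
\qquad\text{for all }f\in U.
\end{equation}
By the min-max principle, $\mu_R\le2\delta^{3/2}$. Also $R\ge2^m$, since $Z$ is
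constant on cells and, by Lemma~\ref{lem:Z}, takes every value in $\{0,1\}^m$.

\medskip\noindent{\bf The rest of the spectrum}: As $P'_\infty$ is lazy, the limit
$\Pi=\lim_t(P'_\infty)^t$ exists. It is a stochastic matrix with $\Pi^2=\Pi$, and
its rank is the number of closed communicating classes. Illegal configurations
are transient. Each cell is closed and, by Lemma~\ref{lem:couple}(b), contains
exactly one such class. So $\Pi$ has rank $R+1$.

For legal $x$, the row $\Pi(x,\cdot)$ is a stationary distribution supported on
the cell of $x$. Hence the bound of Lemma~\ref{lem:couple}(b) also applies to
$\dtv{(P'_\infty)^t(x,\cdot)-\Pi(x,\cdot)}$. Put
$t_2=2\lceil\delta^{-5/4}n\ln n\rceil$, and let $\Vert\cdot\Vert$ be the largest
absolute row sum of a matrix. The identity
$(P'_\infty)^{2t}-\Pi=(P'_\infty)^t((P'_\infty)^t-\Pi)$ and Lemma~\ref{lem:legal}
give
\[
\Vert(P')^{t_2}-\Pi\Vert
\le2\Big(t_2n^{-5/2}+n^{1-\delta^{-5/4}/2}
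+3n^{\ln(1/\delta)-\delta^{-1/4}/40}\Big)\le\frac1n.
\]
For complex $z$ with $|z|=4/n$, the matrix
$(zI-\Pi)^{-1}=\Pi/(z-1)+(I-\Pi)/z$ has norm at most $2+n/2<n$. It follows that
none of the matrices $\Pi+s((P')^{t_2}-\Pi)$, $0\le s\le1$, has an eigenvalue on
this circle. By continuity of eigenvalues, $(P')^{t_2}$ has exactly $R+1$
eigenvalues outside the circle, counted with multiplicity.

The Dirichlet form of $P'$ is at most that of $P$. So the $\ell$th largest
eigenvalue of $P$ is at most that of $P'$, for each $\ell$. Thus
$\lambda_{R+2}^{t_2}\le4/n$, and \eqref{eq:convert} gives
$\mu_{R+2}\ge\delta^{5/4}/3$.

\medskip\noindent{\bf Discreteness}: Let $N=R+1$ if $\mu_{R+1}\le\delta^{11/8}$,
and let $N=R$ otherwise. In either case, for small $\delta$,
\[
\mu_N\le\delta^{11/8}\le\mu_{N+1}\qquad\text{and}\qquad\mu_{N+1}\ge2\mu_N.
\]
Put $\gamma=1-\mu_{N+1}/(4n)$. Then $\gamma\le1-\delta^{11/8}/(4n)$,
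$\lambda_N\ge\gamma$ and $\lambda_{N+1}\le\gamma^2\le\gamma\lambda_N$. This proves
(ii).

\medskip\noindent{\bf Stability}: Let $f$ be a $\{-1,1\}$-valued function of $Z$,
and let $f_\bot$ be its value on $\{Z=\bot\}$. Then $f-f_\bot\in U$ and
$\Vert f-f_\bot\Vert_2^2\le4$. By \eqref{eq:U}, $\cE(f)\le8\eta\le\epsilon$, and
\[
\sum_{\ell>N}\ip{f}{\nu_\ell}^2\le\frac{\cE(f)}{\mu_{N+1}}
\le8\delta^{1/8}\le\frac{\epsilon^2}4.
\]
Together with Lemma~\ref{lem:Z}, this proves (iii).
\end{proof}

\end{document}
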